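# The Limits of Laziness in Model-based RL: Hard Models and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy model-based reinforcement learning (Vemula et al., 2023) replaces optimal planning by a search for a policy with small disadvantage under an exploration distribution. The aim is a cost polynomial in the horizon $H$. We show that this lazy step is PSPACE-hard, and therefore as hard as optimal planning. This holds for a known model with a short description and two actions, in which the *uniform* distribution covers *every* policy with coefficient 5. Any other method of competing with a covered expert is equally hard.

We then determine how good the exploration distribution must be. With coverage coefficient $C=1+O(1/H)$, the expert can be matched to any fixed relative accuracy in polynomial time. At $C=1+H^{\theta-1}$, for any fixed $\theta>0$, the problem is already PSPACE-hard. If exponentially hard one-way functions exist, the optimal running time for $C\le2$ is $\exp(\tilde\Theta(H\log C))$, up to polynomial factors.

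## 1. Introduction

Model-based reinforcement learning (MBRL) alternates between fitting a model and computing a policy in it. Ross and Bagnell (2012) showed that this loop competes with any expert covered by an exploration distribution $\nu$, provided each learned model is solved nearly optimally. That planning step can take time exponential in the horizon.

Vemula, Song, Singh, Bagnell and Choudhury (2023) observed that less is needed. Their algorithms, LAMPS and LAMPS-MM, only ask for a policy whose disadvantage, averaged over $\nu$, is at most $\epsilon_{po}$. They argue that such a policy can be computed in time polynomial in the horizon.

The policy search guarantees behind that argument need a policy class that can represent its own greedy improvements. This leaves two questions.

- **Q1:** Does a good exploration distribution, by itself, make planning in a known model easier?
- **Q2:** How accurate can an efficient lazy planner be, and how much coverage does it need?

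Our answer to Q1 starts from the sum-check proof of IP = PSPACE. Its verifier only has to remember a uniformly random point and a few field elements. If we view the verifier as a model and the prover as a policy, then the policy controls only $O(\log H)$ bits of the state. The uniform distribution guesses those bits often enough to cover every policy, yet acting well requires solving a PSPACE-complete problem.

We obtain the following results.

- **Hardness.** Lazy planning is PSPACE-hard under uniform exploration and constant all-policy coverage. Unless PSPACE = MA, polynomial-size policies with small $\epsilon_{po}$ need not even exist.
- **Thresholds.** Hardness persists for $\epsilon_{po}=H^{1-\theta}$, although every policy achieves $\epsilon_{po}=H$. It also persists for coverage $C=1+H^{\theta-1}$.
- **Matching algorithms.** Two algorithms, neither using a policy class, show that both thresholds are essentially sharp. Under a cryptographic assumption, their exponents are optimal up to a factor $\log H$.

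The regret bounds of Vemula et al. are stated in terms of $\epsilon_{po}$ and are not contradicted here. Our results determine what it costs to make that term small.

## 2. Related Work

**RL with an exploration distribution.** CPI (Kakade and Langford, 2002) and PSDP (Bagnell et al., 2003) are efficient given a classification oracle and a complete policy class. The closest lower bounds are those of Krishnamurthy et al. (2025) and Li (2026). They prove exponential sample complexity with resets for agnostic and realizable classes, respectively. Both hide a decoder of exponential description length from the learner, so neither applies to a planner that holds a short description of its model. On the positive side, Rust (1997) shows that smooth, bounded transition *densities* permit efficient planning. Our results show that bounded *occupancies* do not.

**Complexity of planning.** PSPACE-hardness of succinct stochastic planning is classical, including hardness of approximation (Papadimitriou, 1985; Condon et al., 1997; Mundhenk et al., 2000). Simple models can also have complex optimal policies (Feng and Zhong, 2024). These results do not supply the planner with a covering distribution.

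We use the protocol of Lund et al. (1992) and Shamir (1992), in the form given by Shen (1992). Trevisan and Vadhan (2007) use the same polynomials for average-case hardness. Our contribution is to turn the protocol into a model with uniform coverage and to derive its consequences for lazy planning. Theorem 5.3 uses the familiar device of sampling hard examples together with their solutions (Kearns and Valiant, 1994).

**Planning by rollouts.** Sparse sampling (Kearns et al., 2002) plans to inverse-polynomial accuracy with $\exp(\tilde O(H))$ model calls and no exploration distribution. Our algorithms nest two known updates: rollout policy improvement (Tesauro and Galperin, 1996) and reward weighting (Dayan and Hinton, 1997; Peters and Schaal, 2007). Štrupl et al. (2022) prove global convergence of the latter. Our rate follows from a relative-entropy argument in the style of Cover (1984).

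## 3. Preliminaries

We take the learned model $M$ to be exact, which only strengthens the lower bounds. The action set is $\{0,1\}$, costs $c(s,a)$ lie in $[0,1]$, and the start distribution is $\omega$. The horizon $H=1/(1-\gamma)$ is an integer, at least 2.

Write $V^\pi$ and $Q^\pi$ for the discounted costs of a policy $\pi$, and set $J(\pi)=\mathbb E_\omega V^\pi$. Let $d_h^\pi$ be the state distribution at time $h\ge0$. The occupancy is

$$D_\pi(s,a)=\frac1H\sum_{h\ge0}\gamma^h d_h^\pi(s)\pi(a\mid s).$$

A state-action distribution $\nu$ *covers $\pi$ with coefficient $C$* if $D_\pi\le C\nu$.

We use the performance difference lemma of Kakade and Langford (2002). For any start distribution and any two policies,

$$J(\hat\pi)-J(\pi)=\sum_{h\ge0}\gamma^h\,\mathbb E_{s\sim d_h^\pi,\ a\sim\pi(s)}\big[V^{\hat\pi}(s)-Q^{\hat\pi}(s,a)\big].\tag{1}$$

### 3.1 Planning in a Known Model

An *instance* consists of $H$, a circuit computing $c$ in binary, and circuits sampling $M(s,a)$, $\omega$, $\nu$ and $\nu(\cdot\mid s)$. Circuits may toss coins of rational bias. Let $N$ be $H$ plus their total size.

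A *planner* reads the instance and outputs a randomized circuit, which is used as a stationary policy. It must succeed with probability at least $2/3$. The circuit may call the model, so decision-time search is allowed and counts toward the running time.

### 3.2 Two Forms of Lazy Planning

Define the disadvantage $\Delta^\pi(s)=V^\pi(s)-\min_aQ^\pi(s,a)\in[0,H]$. We study two problems.

- $\mathsf{Lazy}(\epsilon)$: find $\hat\pi$ with $\mathbb E_{s\sim\nu}\Delta^{\hat\pi}(s)\le\epsilon$.
- $\mathsf{Compete}(C,\delta)$: find $\hat\pi$ with $J(\hat\pi)\le J(\pi)+\delta H$ for every $\pi$ covered with coefficient $C$.

The first is Algorithm 3 of Vemula et al., with $\epsilon=\epsilon_{po}$ and no restriction on the policy class. The second is the goal that this step serves. By (1), a solution of $\mathsf{Lazy}(\delta/C)$ solves $\mathsf{Compete}(C,\delta)$.

Throughout, $\delta\in(0,1)$ is any fixed rational, and $\beta=(1-\delta)/4$. Constants may depend on $\delta$. Every policy achieves $\delta=1$, so our lower bounds apply to any constant-factor improvement on the trivial guarantee.

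## 4. Sum-check Models

A *game of length $L$* is a model that takes exactly $L$ cost-free steps and then enters an absorbing terminal state. A winning terminal costs 0 per step, and a losing terminal costs 1. Hence $J(\pi)=\gamma^LH\Pr(\pi\text{ loses})$.

If $H\ge L/\beta$, then $\gamma^L\ge1-\beta$. Since $\delta\le(1-\beta)(1-3\beta)$, we get

$$J(\hat\pi)\le\delta H\quad\Longrightarrow\quad\Pr(\hat\pi\text{ wins})\ge3\beta.\tag{2}$$

**Polynomial chains.** Let $\mathbb F$ be the field with $q=2^b$ elements. A *chain* is a sequence $P_0,\dots,P_R\in\mathbb F[x_1,\dots,x_n]$, with $R\ge n$, that has three properties.

1. Every $P_j$ has degree at most 3 in each variable, and $P_0$ is multilinear.
2. $P_R$ is given by an arithmetic formula.
3. For each $j<R$, we are given a coordinate $i_j$ and a rule $\Phi_j$ such that
$$P_j(r)=\Phi_j\big(r_{i_j},\,g_{j,r}(0),\,g_{j,r}(1)\big).\tag{3}$$
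Here $g_{j,r}(t)$ is $P_{j+1}$ evaluated at $r$ with coordinate $i_j$ replaced by $t$.

The rule $\Phi_j(x,y_0,y_1)$ is one of

$$\underbrace{(1-x)y_0+xy_1}_{\text{linearize}},\qquad\underbrace{y_0y_1}_{\text{for all}},\qquad\underbrace{1-(1-y_0)(1-y_1)}_{\text{exists}}.$$

**The model.** Given a chain and a value $v_0\in\mathbb F$, the *sum-check model* is a game of length $L=4bR$. A nonterminal state consists of:

- a clock $h\in\{0,\dots,L-1\}$ and a point $r\in\mathbb F^n$;
- a claim $v\in\mathbb F$, a buffer $w\in\{0,1\}^{4b}$, and a flag bit.

The game starts with $h=0$, uniform $r$, claim $v_0$, an all-zero buffer and flag 1. It has rounds $j=0,\dots,R-1$ of $4b$ steps each. The actions of a round overwrite the buffer one bit at a time.

On the last step of round $j$, the completed buffer is read as a polynomial $g$ of degree at most 3. The model then:

1. sets the flag to 0 if $v\ne\Phi_j(r_{i_j},g(0),g(1))$;
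2. draws $t\in\mathbb F$ uniformly;
3. sets $r_{i_j}\leftarrow t$ and $v\leftarrow g(t)$.

After the last round, the policy wins if the flag is 1 and $v=P_R(r)$. There are $Hq^n$ winning terminals and $Hq^n$ losing terminals. The model enters a uniformly random terminal of the appropriate kind.

The model only ever evaluates $P_R$. It therefore has a small circuit even when the other polynomials are hard to compute. Set $B=2Lq^5$, so that there are $Bq^n$ nonterminal states.

**Lemma 4.1 (Coverage of the Verifier).** *In a sum-check model:*

*(a) The uniform distribution on all state-action pairs covers every policy with coefficient $4+2B/H$.*

*(b) If $P_0\equiv v_0$, some policy wins with probability 1.*

*(c) Otherwise, every policy, even a history-dependent one, wins with probability at most $4R/q$.*

Part (c) only needs $q$ to be linear in $R$, which keeps the coefficient in (a) polynomial. This gives our main result.

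**Theorem 4.2.** *Consider instances in which $\nu$ is uniform and covers every policy with coefficient $C$. The following hold for both $\mathsf{Lazy}(\delta/C)$ and $\mathsf{Compete}(C,\delta)$.*

1. *For $C=5$, a polynomial-time planner implies $\mathrm{PSPACE}=\mathrm{BPP}$.*
2. *For $C=5$, the existence of polynomial-size solutions implies $\mathrm{PSPACE}=\mathrm{MA}$. If solutions may contain SAT gates, it implies $\mathrm{PSPACE}=\mathrm{PH}$.*
3. *For some $C=O(H^5)$, a planner running in time $2^{o(H/\log H)}\,\mathrm{poly}(N)$ refutes the randomized Exponential Time Hypothesis (ETH).*

Part 2 allows unlimited training time, so a cost-sensitive classification oracle does not help. Part 3 matches sparse sampling up to polylogarithmic factors in the exponent, although sparse sampling never uses $\nu$. Part 1 answers Q1 in the following form.

**Corollary 4.3.** *If the planner in part 1 exists, then every model has a polynomial-time planner with inverse-polynomial suboptimality, without any exploration distribution.*

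Because the controlled part of the state takes only polynomially many values, the hardness also survives convexity.

**Corollary 4.4.** *It is PSPACE-hard to distinguish optimal value 1 from optimal value at most $\beta$ in a multistage stochastic linear program. This holds with fixed constraint matrices and independent fair bits on the right-hand side as the only randomness.*

For comparison, the PSPACE-hardness result of Dyer and Stougie (2006) uses distributions that depend on earlier decisions.

## 5. Hardness with Nearly Perfect Coverage

One could hope to escape Theorem 4.2 by accepting a larger disadvantage or by improving $\nu$. The next lemma shows how little room there is. Let $U$ be the uniform distribution on actions.

**Lemma 5.1.** *Consider a game of length $L$ with $H\ge L/\beta$. Suppose a policy $\pi^\star$ wins surely, has terminal distribution $\tau$, and satisfies $\sum_{h<L}d_h^{\pi^\star}\le B\rho$ for a state distribution $\rho$. Then $\hat\pi$ wins with probability at least $3\beta$ if it solves either of the following:*

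*(a) $\mathsf{Lazy}(\delta H/(2B))$, with $\nu=\frac12(\rho+\tau)\otimes U$;*

*(b) $\mathsf{Compete}(C,\delta)$, with $C=1+2B/H$ and $\nu=\frac1C\big(\tau+\frac{2B}H\rho\big)\otimes U$.*

In a sum-check model, $B$ does not depend on $H$. Taking $H$ to be a large power of $B$ gives the following.

**Theorem 5.2.** *Fix $\theta\in(0,1)$. On general instances, the implications in parts 1 and 2 of Theorem 4.2 hold for $\mathsf{Lazy}(H^{1-\theta})$ and for $\mathsf{Compete}(1+H^{\theta-1},\delta)$.*

A stronger assumption gives sharper exponents. Call a polynomial-time function $f$ *exponentially one-way* if, for some $\alpha>0$, every randomized algorithm running in time $2^{\alpha n}$ inverts $f$ on a uniform $n$-bit input with probability $o(1)$.

**Theorem 5.3.** *Suppose such a function exists. Let $H=H(n)$ be efficiently computable, with $n/\beta\le H\le2^{o(n)}$. Then both $\mathsf{Lazy}(\delta H/(2n))$ and $\mathsf{Compete}(1+2n/H,\delta)$ require time $2^{\Omega(n)}$. This holds for instances of size $\mathrm{poly}(H)$ with deterministic dynamics.*

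In terms of the problem parameters, these bounds are $\exp(\Omega(H/\epsilon))$ and $\exp(\Omega(H\log C))$.

## 6. Matching Algorithms via Nested Rollouts

Both lower bounds are nearly attained by policies that call earlier policies inside the model. The first algorithm is policy iteration with Monte Carlo estimates of $Q$.

**Theorem 6.1.** *For $1\le\epsilon\le H$, $\mathsf{Lazy}(\epsilon)$ can be solved in time $H^{O(H/\epsilon)}\,\mathrm{poly}(N)$.*

This does not give an efficient algorithm for $\mathsf{Compete}$, because the reduction in Section 3.2 needs $\epsilon<1$. We instead start from the action distribution of $\nu$ and reweight it.

> **Algorithm 1: Nested Reward Weighting.** Set $\lambda=\delta/4$ and $\pi_0=\nu(\cdot\mid s)$. To sample $\pi_{j+1}(s)$:
>
> 1. Draw $a\sim\pi_j(s)$.
> 2. Simulate $\pi_j$ from $(s,a)$. At each state-action pair, including the first, stop with probability $1/H$. Let $Z$ be the cost of the final pair.
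> 3. Return $a$ with probability $1-\lambda Z$. Otherwise go back to step 1.

**Theorem 6.2.** *For every $T\ge1$ and every policy $\pi$ covered with coefficient $C$,*

$$\frac{J(\pi_T)-J(\pi)}H\le\lambda+\frac{H\log C}{\lambda T}.$$

*Consequently, $\mathsf{Compete}(C,\delta)$ can be solved in time $H^{O(1+H\log C)}\,\mathrm{poly}(N)$.*

Together, these results answer Q2.

| Problem | Polynomial time | PSPACE-hard | Optimal time |
|---|---|---|---|
| $\mathsf{Lazy}(\epsilon)$, $1\le\epsilon\le H$ | $\epsilon=\Omega(H)$ | $\epsilon\le H^{1-\theta}$ | $\exp(\tilde\Theta(H/\epsilon))$ |
| $\mathsf{Compete}(C,\delta)$, $1\le C\le2$ | $C=1+O(1/H)$ | $C\ge1+H^{\theta-1}$ | $\exp(\tilde\Theta(H\log C))$ |

The last column assumes exponentially one-way functions. It hides a factor $\mathrm{poly}(N)$, and a factor $\log H$ in the exponent.

## 7. Discussion

Coverage enters the statistical bounds of MBRL polynomially, but it enters the worst-case cost of planning roughly as $C^H$. Vemula et al. close by asking for a method that benefits from *either* a good exploration distribution *or* a cheap optimal planner. Corollary 4.3 shows that a general efficient method for the first case would itself supply the second. Efficient lazy planning must therefore use more structure, such as a complete policy class or nearly linear dynamics.

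Our hard models are worst-case constructions and do not conflict with the empirical gains of LAMPS. The lower bounds rely on complexity assumptions, as any such bound must until P is separated from PSPACE.

Two gaps remain. One is the factor $\log H$ in the exponents of the table. The other is that constant coverage in Theorem 4.2 comes from making the horizon polynomially longer than the game. We do not know whether ETH alone gives time $2^{\tilde\Omega(H)}$ at constant $C$.

## Appendix A. Proofs

### A.1 Proofs for Section 4

**Proof of Lemma 4.1.**

(a) The point $r$ starts uniform. At fixed times, a fixed coordinate is replaced by a fresh uniform element. So $r$ is uniform at every time $h<L$, under every policy.

A nonterminal state can be visited only at the time shown on its clock, and then with probability at most $q^{-n}$. With $\rho$ uniform on the nonterminal states, this gives

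$$\sum_{h<L}d_h^\pi\le B\rho.\tag{4}$$

In particular, $D_\pi(s,a)\le1/(Hq^n)$ at nonterminal states. The same bound holds at terminals, since each is entered with probability at most $1/(Hq^n)$. There are $2(B+2H)q^n$ state-action pairs, so the coefficient is at most $2(B+2H)/H$.

(b) In round $j$, write $g_{j,r}$ into the buffer. The required action depends only on $(h,r)$, so this is a stationary policy. If $v=P_j(r)$ at the start of the round, the test passes by (3). After the update, $v=P_{j+1}(r)$. Induction shows that the policy wins.

(c) Call the claim *true* at stage $j$ if $v=P_j(r)$ after $j$ rounds. The polynomial $P_0-v_0$ is nonzero and has total degree at most $n$. By the Schwartz–Zippel lemma, the initial claim is true with probability at most $n/q$.

Suppose the claim is false at stage $j$ and the test in round $j$ passes. Then $g\ne g_{j,r}$ by (3), so the two polynomials agree on at most three points. Since $t$ is drawn after $g$ is fixed, the next claim is true with conditional probability at most $3/q$.

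Winning requires every test to pass and the final claim to be true. A union bound gives probability at most $(n+3R)/q\le4R/q$. ∎

**Proof of Theorem 4.2.**

*Step 1: bound the degrees.* Deciding a quantified 3-CNF formula $\Psi$ is PSPACE-complete. Replace the $k$ occurrences of each variable $x$ by new variables $y_1,\dots,y_k$, quantified existentially and innermost. Add clauses for the cycle of implications

$$x\Rightarrow y_1\Rightarrow\dots\Rightarrow y_k\Rightarrow x.$$

This preserves truth and increases the size by a constant factor. Each variable now occurs at most three times. Write the result as $\mathsf Q_1x_1\cdots\mathsf Q_nx_n\,\varphi$, and set

$$P_R=\prod_{\text{clauses}}\Big(1-\prod_{\ell\in\text{clause}}(1-\ell)\Big),$$

where a literal $\ell$ is $x_i$ or $1-x_i$. This polynomial agrees with $\varphi$ on Boolean inputs and has individual degrees at most 3.

*Step 2: build the chain.* For $i=n,\dots,1$, linearize each of the $n$ variables, and then apply the rule for $\mathsf Q_i$ to $x_i$. This uses $R=n(n+1)$ rules.

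Linearization preserves values on Boolean inputs and raises no individual degree. Each quantifier rule acts on a multilinear polynomial, so its output has individual degrees at most 2. That output no longer depends on $x_i$. On Boolean inputs it equals the truth value of $\mathsf Q_ix_i\cdots\mathsf Q_nx_n\,\varphi$. We obtain a chain in which $P_0$ is the constant truth value of $\Psi$.

*Step 3: build the instance.* Take $v_0=1$, let $q$ be the least power of two with $q\ge4R/\beta$, and set $H=2B\ge L/\beta$. The instance can be constructed in polynomial time. By Lemma 4.1(a), the uniform distribution covers every policy with coefficient 5.

If $\Psi$ is true, some covered policy has cost 0. Any solution of either problem then has $J(\hat\pi)\le\delta H$, and wins with probability at least $3\beta$ by (2). If $\Psi$ is false, every policy wins with probability at most $\beta$.

*Part 1.* Run the planner a constant number of times, and estimate each returned policy's winning probability by simulation. Accept if some estimate exceeds $2\beta$. This decides $\Psi$ in BPP.

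*Part 2.* Merlin sends a policy circuit, and Arthur performs the same simulation. Soundness holds for every circuit, so $\mathrm{PSPACE}\subseteq\mathrm{MA}$. With SAT gates, we get $\mathrm{PSPACE}\subseteq\mathrm{MA}^{\mathrm{NP}}\subseteq\mathrm{PH}$.

*Part 3.* By the sparsification lemma (Impagliazzo et al., 2001), randomized ETH rules out bounded-error time $2^{o(m)}$ for 3-SAT with $m$ clauses. Apply Step 1 to such a formula, so that $n=O(m)$.

Use only the $R=n$ linearization rules, and take $v_0=0$. Then $P_0$ is the multilinear extension of $\varphi$, which is identically zero exactly when $\varphi$ is unsatisfiable. Choose $q$ as before, and set $H=\lceil L/\beta\rceil=\Theta(n\log n)$. The coverage coefficient is $4+2B/H=O(q^5)=O(H^5)$.

The test from part 1 now decides satisfiability. Since $H/\log H=O(m)$, the assumed planner would make it run in time $2^{o(m)}$. ∎

**Proof of Corollary 4.3.** Let $\xi$ be inverse polynomial in $N$. Truncating after $O(H\log(H/\xi))$ steps lowers the optimal action values by at most $\xi$. Depth-first evaluation computes the truncated values, and hence a minimizing action, in polynomial space.

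If PSPACE = BPP, a uniformly constructed polynomial-size randomized circuit finds that action with error probability at most $\xi/H$. Its expected optimal-action-value gap is at most $2\xi$ at every state. By (1), its suboptimality is at most $2H\xi$. ∎

**Proof of Corollary 4.4.** Use the model from Step 3. Let $z$ denote the claim, buffer and flag, which together take $2q^5$ values. Let $\xi_{\le h}$ be the fair bits used to draw $r$ and the elements $t$ up to time $h$. Variables at stage $h$ may depend only on these bits.

Let $I_h(z,a,z')$ indicate that the step into time $h$ takes $z$ to $z'$ under action $a$. Let $I_{\rm win}(z)$ indicate that $z$ wins after the last update. These indicators are computed from the available bits by polynomial-size NAND circuits. Set input variables equal to the bits, and encode each gate $o=\mathrm{NAND}(x,x')$ by

$$o\ge1-x,\qquad o\ge1-x',\qquad o\le2-x-x',\qquad o\le1.$$

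These constraints force the correct Boolean values.

Introduce nonnegative variables $y_h(z,a)$ and $u_h(z,a,z')$. Require $y_0$ to have total mass 1, all on the initial $z$. For $1\le h\le L$, impose

$$u_h\le I_h,\qquad\sum_{z'}u_h(z,a,z')=y_{h-1}(z,a),\qquad\sum_{a'}y_h(z',a')=\sum_{z,a}u_h(z,a,z').$$

Maximize $\mathbb E\sum_zo_z$ subject to $o_z\le I_{\rm win}(z)$ and $o_z\le\sum_ay_L(z,a)$.

Any policy gives a feasible solution, with $y_h$ the conditional law of $(z,a)$ given $\xi_{\le h}$. Conversely, given a feasible solution, play $a$ with probability proportional to $y_h(z,a)$. By induction, this history-dependent policy has conditional laws $y_h$. The optimum therefore equals the best winning probability, which is 1 or at most $\beta$ according to the truth of $\Psi$. ∎

### A.2 Proofs for Section 5

**Proof of Lemma 5.1.** We may assume that $\pi^\star$ acts uniformly at terminals. Since $J(\pi^\star)=0$, by (2) it suffices to show $J(\hat\pi)-J(\pi^\star)\le\delta H$.

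(a) The disadvantage is nonnegative and vanishes at terminals. By (1),

$$J(\hat\pi)\le\sum_{h<L}\mathbb E_{d_h^{\pi^\star}}\Delta^{\hat\pi}\le B\,\mathbb E_\rho\Delta^{\hat\pi}\le2B\,\mathbb E_\nu\Delta^{\hat\pi}\le\delta H.$$

(b) We have $D_{\pi^\star}(s,a)\le\frac BH\rho(s)+\frac12\tau(s)=C\nu(s,a)$. So $\pi^\star$ is covered, and the claim follows from the definition of $\mathsf{Compete}$. ∎

**Proof of Theorem 5.2.** Use the chain and field from Steps 2 and 3 above, with a polynomially bounded $H\ge(2B/\delta)^{1/\theta}$. Let $\rho$ be uniform on nonterminal states, and let $\tau$ be uniform on winning terminals. Both can be sampled without knowing whether $\Psi$ is true. Our choice of $H$ gives

$$H\ge L/\beta,\qquad H^{1-\theta}\le\frac{\delta H}{2B},\qquad 1+\frac{2B}H\le1+H^{\theta-1}.$$

If $\Psi$ is true, Lemma 4.1(b) and (4) verify the hypotheses of Lemma 5.1. A solution for the corresponding $\nu$ then wins with probability at least $3\beta$. If $\Psi$ is false, every policy wins with probability at most $\beta$. We conclude as in Theorem 4.2. ∎

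**Proof of Theorem 5.3.** Use states $(y,p)$, where $p$ is a string of fewer than $n$ bits. Start with $y=f(x)$ for uniform $x\in\{0,1\}^n$, and with $p$ empty. Each action appends a bit to $p$. After $n$ steps, enter a single winning terminal if $f(p)=y$, and a single losing terminal otherwise.

Let $\pi^\star$ draw the next bit from its conditional law, given that $f(x)=y$ and that $x$ begins with $p$. This policy wins surely. By induction, for $h<n$ the distribution $d_h^{\pi^\star}$ is the law of $(f(x),x_1\cdots x_h)$. Hence $\rho=\frac1n\sum_{h<n}d_h^{\pi^\star}$ can be sampled efficiently, and Lemma 5.1 applies with $B=L=n$.

To invert a challenge $y$, run the planner and then run its policy from $y$ with $p$ empty. This succeeds with probability at least $\frac23\cdot3\beta$. The running time is polynomial in that of the planner and in $N=2^{o(n)}$. The planner therefore needs time $2^{\Omega(n)}$. ∎

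### A.3 Proofs for Section 6

**Proof of Theorem 6.1.** Let $\xi=\epsilon/(4H)$, and let $\pi_0$ always play 0. At a state $s$, the policy $\pi_{j+1}$ estimates both values $Q^{\pi_j}(s,a)$ from fresh truncated rollouts and picks the action with the smaller estimate.

With $\mathrm{poly}(H)$ calls to $\pi_j$, each estimate has expected absolute error at most $\xi/2$. So at every state,

$$V^{\pi_j}(s)-\mathbb E_{a\sim\pi_{j+1}(s)}Q^{\pi_j}(s,a)\ge\Delta^{\pi_j}(s)-\xi.$$

Apply (1), starting from the state marginal of $\nu$. Keep the disadvantage at time 0, and drop the later disadvantages, which are nonnegative. This gives

$$\mathbb E_\nu\big[V^{\pi_j}-V^{\pi_{j+1}}\big]\ge\mathbb E_\nu\Delta^{\pi_j}-H\xi.$$

Sum over $j<T=\lceil4H/\epsilon\rceil$. The left side telescopes to at most $H$, so some $j<T$ has $\mathbb E_\nu\Delta^{\pi_j}\le\epsilon/2$.

Using $\mathrm{poly}(H)$ sampled states and rollouts, estimate all $T$ mean disadvantages to within $\epsilon/4$, with overall success probability at least $2/3$. Return the policy with the smallest estimate. Each level of nesting multiplies the running time by $\mathrm{poly}(H)$, which gives the stated bound. ∎

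**Proof of Theorem 6.2.** Define

$$W_j(s,a)=1-\frac\lambda HQ^{\pi_j}(s,a),\qquad W_j(s)=1-\frac\lambda HV^{\pi_j}(s).$$

Both lie in $[3/4,1]$. In Algorithm 1, $\mathbb E[Z\mid s,a]=Q^{\pi_j}(s,a)/H$. Rejection sampling therefore gives

$$\pi_{j+1}(a\mid s)=\pi_j(a\mid s)\frac{W_j(s,a)}{W_j(s)}.$$

*Monotonicity.* Fix $s$, and abbreviate $Q=Q^{\pi_j}(s,\cdot)$ and $V=V^{\pi_j}(s)$. Since $\mathbb E_{\pi_j}Q^2\ge V^2$,

$$\mathbb E_{\pi_{j+1}}Q=\frac{V-\frac\lambda H\mathbb E_{\pi_j}Q^2}{1-\frac\lambda HV}\le V.$$

By (1), $J(\pi_{j+1})\le J(\pi_j)$.

*Progress toward a covered policy $\pi$.* The Bellman equation reads

$$W_j(s,a)=\tfrac1H\big(1-\lambda c(s,a)\big)+\gamma\,\mathbb E_{s'\sim M(s,a)}W_j(s').$$

The weights $1/H$ and $\gamma$ sum to 1, so Jensen's inequality gives

$$\log W_j(s,a)\ge\tfrac1H\log\big(1-\lambda c(s,a)\big)+\gamma\,\mathbb E_{s'}\log W_j(s').$$

For any bounded $F$, the occupancy satisfies $\mathbb E_{D_\pi}[\gamma\mathbb E_{s'}F(s')-F(s)]=-\frac1H\mathbb E_\omega F$. Taking $F=\log W_j$, we obtain

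$$H\,\mathbb E_{D_\pi}\log\frac{\pi_{j+1}(a\mid s)}{\pi_j(a\mid s)}\ \ge\ \mathbb E_{D_\pi}\log(1-\lambda c)-\mathbb E_\omega\log W_j\ \ge\ \lambda\,\frac{J(\pi_j)-J(\pi)}H-\lambda^2.\tag{5}$$

The last step uses $\mathbb E_{D_\pi}c=J(\pi)/H$, together with $-x-x^2\le\log(1-x)\le-x$ on $[0,1/2]$. The ratios are well defined because coverage makes $\pi_0$ positive on the support of $D_\pi$.

*Total progress.* By nonnegativity and the chain rule of relative entropy,

$$\mathbb E_{D_\pi}\log\frac{\pi_T(a\mid s)}{\pi_0(a\mid s)}\le\mathbb E_{D_\pi}\log\frac{\pi(a\mid s)}{\nu(a\mid s)}\le\mathrm{KL}(D_\pi\,\|\,\nu)\le\log C.$$

Summing (5) over $j<T$ and using monotonicity proves the stated inequality. With $T=1+\lceil16H\log C/\delta^2\rceil$, it gives $J(\pi_T)\le J(\pi)+\delta H/2$.

*Running time.* A call to $\pi_{j+1}$ makes at most two trials in expectation. Each trial makes $H$ calls to $\pi_j$ in expectation. At every state, the expected time of $\pi_T$ is therefore at most $t_T=(2H)^{T+1}\mathrm{poly}(N)$.

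Stop the computation after $2Ht_T/\delta$ steps, and return action 0 if it has not finished. By Markov's inequality, this changes the action distribution at each state by at most $\delta/(2H)$ in total variation. By (1), it changes $J$ by at most $\delta H/2$.

The resulting circuit solves $\mathsf{Compete}(C,\delta)$ and can be constructed in time $H^{O(1+H\log C)}\,\mathrm{poly}(N)$. ∎
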